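# Generic Orbits of Every Compact Group Can Be Separated in Polynomial Time by the Optimal Number of Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invariant is generically separating if it determines the orbit of every input outside a set of lower dimension. Dym and Gortler showed that $D+1$ random members of a separating family suffice on a $D$-dimensional domain. Families that can be evaluated efficiently, however, have had to be found one action at a time.

We give a construction for all linear actions of compact groups. For every such action of $G$ on $V$, exactly $\dim(V/G)$ continuous semi-algebraic invariants separate generic orbits, and this number is optimal. The invariants can be evaluated, and the orbit recovered from them, with polynomially many operations on real numbers. The exponent is an absolute constant, independent of the group and the representation. As consequences we obtain polynomial-time alignment of generic inputs, and exactly equivariant continuous models at polynomial overhead.

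---

A common way to build a learning model that respects a group $G$ acting on $V=\mathbb R^D$ is to compute invariant features and pass them to an unconstrained network. The features should be continuous, few, and cheap to compute, and they should determine the orbit.

Dym and Gortler [12] reduced the number of features. Given a strongly separating semi-algebraic family of invariants, $2D+1$ random members separate all orbits and $D+1$ separate generic orbits. Their second goal was to compute such features in polynomial time, and they reached it for several classical actions on point clouds. For full separation the general problem contains graph isomorphism. They observed that this obstacle disappears for *generic* weighted graphs, and proposed generic separation as a way to reduce cost.

We ask whether this observation is an instance of a general law.

**Goal:** For every linear action of a compact group, compute continuous generically separating invariants in polynomial time, using as few as possible.

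### Main results

Theorem 1.2 achieves this goal with $q=\dim(V/G)$ invariants. The singular set is their common zero set, so a nonzero output certifies that the orbit has been determined. We can also recover a point of the orbit from the output.

The theorem covers all finite matrix groups, with cost polynomial in $D$ and $\log|G|$. It covers products of classical groups acting on tensors of any symmetry type, tori with exponentially large weights, and disconnected groups in which these pieces interact. We count exact operations on real numbers and allow a separate program for each action.

The main difficulty is that generic separation does not pass to subsets [12]. After some of the symmetry has been removed, the input lies on a subvariety, where an algorithm for generic vectors may fail. Our method removes symmetry in such a way that what remains is again a *generic vector of a linear representation*.

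**Example.** Let $G$ be any closed subgroup of $O(a)\times O(b)$, acting on $a\times b$ matrices $x$, where $2\le a\le b$. The matrix $xx^T$ is generic in a smaller representation, so we normalize it recursively. The remaining group preserves a basis of $\mathbb R^a$ up to signs. In this basis the rows of $(xx^T)^{-1/2}x$ are orthonormal, so this matrix is far from generic. However, each row is a generic unit vector in the orthogonal complement of the previous rows. Once those rows are normalized, the complement is a representation of the remaining group, and we can recurse again.

We show that one of the following seven steps always applies.

| Step | Type of action | What is normalized |
|---|---|---|
| 1 | reducible | one summand |
| 2 | a quadratic form has a small finite orbit | the largest form in the orbit |
| 3 | tensor product | a Gram matrix |
| 4 | bounded dimension | the nearest point of an orbit, or a phase |
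| 5 | representation much larger than the group | a small system of quadratic forms |
| 6 | classical groups on vectors or matrices | the top singular subspaces |
| 7 | classical groups on higher tensors | the top eigenlines of a covariant |

### Related work

**Efficient separation.** Aslan, Platt and Sheard [2] compute generic canonical forms for permutation groups, by maps that need not be continuous. Blum-Smith, Huang, Cuturi and Villar [5] give continuous generic separators for symmetric matrices and point clouds, and a criterion for passing to subgroups of finite index. Chizewer, Everett, Mithal and Qiao [9] solve orthogonal and unitary isomorphism of random tensors in polynomial time. Bürgisser et al. [7] solve orbit problems for tori in the worst case. For their particular groups, the last two works give uniform algorithms with quantitative guarantees, which we do not.

**General groups.** Max filters [8] separate orbits, but evaluating one requires an optimization over the group. Rational invariants can be constructed by elimination [16], without a polynomial bound. Kadish [17] obtains polynomial bounds for a fixed group. Generators of the invariant ring can be hard to compute [14]. To our knowledge, no earlier result gives generic separation with a single polynomial bound for all compact groups.

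**Sources of the method.** Our reductions are semi-algebraic versions of the slice method and the no-name lemma from rationality theory [11]. The case division is modelled on Aschbacher's classes [1]. Bounds on representation degrees are used as in algorithms for matrix groups [4]. Step 4 uses max filters [8], Step 5 uses the code construction of Knill, Laflamme and Viola [18], and Step 7 starts from the higher-order singular value decomposition [10].

**Paper organization.** Section 1 states the main theorem and derives it from the existence of certain coordinate charts. Section 2 constructs the charts. Three auxiliary lemmas are proved in the appendix.

## 1 Definitions and main theorem

### 1.1 Notation and model of computation

Let $G\le O(\nu)$ be a compact group cut out by polynomials of degree at most $r$, where $r\geq 2$. Let it act orthogonally on $V=\mathbb R^D$, $D\ge1$, by matrices whose entries are polynomials of degree at most $r$ in the entries of $g$. Every orthogonal representation of a compact Lie group has this form. The *size* of the action is $\nu+D+\log r$. For a finite subgroup of $O(D)$ we may take $\nu=D$ and $r=2|G|$.

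The word *polynomial* refers to a fixed polynomial in the size, and *bounded* means bounded by an absolute constant. We write $q=\dim(V/G)=D-\max_x\dim Gx$. The unit sphere of $V$ is $\mathbb S(V)$, and $\mathbb F$ denotes $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$.

A *program* stores real constants and uses arithmetic and comparisons. It may also find the real roots of a univariate polynomial given by its list of coefficients, and evaluate $\cos,\sin,\arccos$ on $[-1,1]$. Its *cost* is its length, including constants, plus its running time. Eigenvalue and singular value decompositions have polynomial cost.

### 1.2 Mathematical background

**Dimension.** The data sets and maps below are semi-algebraic. A subset of $X$ is *negligible* if its dimension is less than $\dim X$. We use the following consequences of the fiber dimension formula [3].

- Injective maps preserve dimension.
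- The union of an $e$-dimensional family of subspaces of codimension at least $c$ has codimension at least $c-e$.
- If all fibers of $B\subseteq X\times\mathbb R^k$ over $X$ are negligible in $\mathbb R^k$, then almost all its fibers over $\mathbb R^k$ are negligible in $X$. This is the counting argument of [12].

**Slices.** Let $\phi:X\to G/H$ be continuous and equivariant. Its *slice* is $\Sigma=\phi^{-1}(H)$. Since $G$ is compact, $X\cong G\times_H\Sigma$ [6]. Thus $\dim\Sigma=\dim X-\dim G/H$, and continuous $H$-equivariant maps from $\Sigma$ to a $G$-space extend to continuous $G$-equivariant maps on $X$.

**Finite simple groups.** The classification enters only through the following lemma, proved in the appendix.

**Lemma 1.1.** There is a constant $c_1$ with the following property. If a nonabelian finite simple group $T$ has a nontrivial projective complex representation of degree at most $N$, then some nonidentity element of $T$ has at most $N^{c_1}$ images under $\operatorname{Aut}T$.

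### 1.3 Main theorem

**Theorem 1.2.** For every action as above there is a continuous semi-algebraic invariant map $F:V\to\mathbb R^q$ with the following properties.

1. The set $\mathcal N=F^{-1}(0)$ is negligible. If $x\notin\mathcal N$, $y\in V$ and $F(x)=F(y)$, then $y\in Gx$.
2. $F$ can be computed at polynomial cost.
3. There is a continuous invariant map $c:V\setminus\mathcal N\to V$ with $c(x)\in Gx$, all of whose values have the same stabilizer $H$. At polynomial cost one can compute $c(x)$ from $F(x)$, and compute from $x$ an element $g\in G$ with $x=g\,c(x)$.

The number $q$ is optimal for every action. Indeed, off its singular set, the fibers of a generically separating semi-algebraic map have dimension at most $D-q$. Its image therefore has dimension at least $q$.

We now introduce the notion on which the proof rests. A *$G$-set* is a nonempty $G$-stable semi-algebraic subset of a representation. A *cutoff* on a $G$-set $X$ is a continuous invariant function $\varepsilon:X\to[0,1]$ whose zero set is negligible. To *cut along* a function $h$ means to use the cutoff $\min(1,|h|)$.

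**Definition 1.3.** Let $H\le G$ be closed, and let $Y$ be an $H$-set with $\dim Y=\dim X-\dim G/H$. A *reduction* from $(G,X)$ to $(H,Y)$ consists of

- a cutoff $\varepsilon$ on $X$;
- a continuous equivariant map $\phi:\{\varepsilon>0\}\to G/H$, with slice $\Sigma$;
- a continuous $H$-equivariant injection $j:\Sigma\to Y$.

It comes with three programs. The first computes $\varepsilon(x)$ and, if this is positive, a representative of $\phi(x)$. The others compute $j$ and its inverse on $j(\Sigma)$. A *chart* is a reduction to $(H,\mathbb R^p)$ with the trivial action.

In a chart, $H$ fixes the slice pointwise, because $j$ is injective and invariant.

Reductions compose. Suppose $(\varepsilon',\phi',j')$ is a reduction of $(H,Y)$. For $x=gs$ with $s\in\Sigma$, take the cutoff $\varepsilon(x)\varepsilon'(j(s))$, the coset $g\phi'(j(s))$, and the injection $j'\circ j$. The new cutoff is at most $\varepsilon$, so it extends continuously by zero. Its zero set is negligible because $j$ is injective and $\dim Y=\dim\Sigma$. A reduction of $X$ also gives a reduction of $X\times X'$ for every $G$-set $X'$.

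The next lemma turns a family of linear spaces into a single representation. Let $U,M$ be representations of $G$. Let $\beta:X\to\operatorname{Hom}(U,M)$ be continuous, equivariant and computable at polynomial cost, with $\beta(x)$ surjective off a negligible set. Put
$$X[\beta]=\{(x,v):\beta(x)\text{ is surjective},\ \beta(x)v=0\}.$$
Let $X\langle\beta\rangle$ be the subset on which $|v|=1$.

**Lemma 1.4.** Suppose $X$ has a chart with target $(H,\mathbb R^p)$. There is an $H$-submodule $E\subseteq U$ of dimension $\dim U-\dim M$ such that $X[\beta]$ reduces to $(H,\mathbb R^p\times E)$. If $E\ne0$, then $X\langle\beta\rangle$ reduces to $(H,\mathbb R^p\times\mathbb S(E))$.

*Proof.* Apply the cutoff and coset map of the chart to the first coordinate. Let $\Sigma'$ be the part of its slice on which $\beta$ is surjective. It has dimension $p$.

For $s\in\Sigma'$ the map $\beta(s)$ is $H$-linear. By complete reducibility, all the kernels $\ker\beta(s)$ are isomorphic to one submodule $E$. For $T\in\operatorname{Hom}_H(U,E)$, let $\delta(s,T)$ be the determinant of $(\beta(s),T):U\to M\oplus E$. For each $s$ this is a nonzero polynomial in $T$. We can therefore fix $T$ so that $\delta(\cdot,T)$ has a negligible zero set in $\Sigma'$.

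Cut along this function, and send $(s,v)$ to $(j(s),Tv)$, respectively to $(j(s),Tv/|Tv|)$. These maps are equivariant and injective. They are inverted by applying $j^{-1}$ and solving a linear system. ∎

Section 2 proves the following statement.

**Proposition 1.5.** Unless $V$ is a line with the trivial action, $\mathbb S(V)$ has a chart of polynomial cost.

*Proof of Theorem 1.2.* For a trivial action take $F(x)=c(x)=x$. Otherwise let $(\varepsilon,\phi,j)$ be a chart of $\mathbb S(V)$ with target $(H,\mathbb R^p)$. Points of its slice have stabilizer exactly $H$, so $p=q-1$.

For $x\ne0$ put $\hat x=x/|x|$. If $\varepsilon(\hat x)>0$, write $\phi(\hat x)=gH$ and $s=g^{-1}\hat x$, and define
$$c(x)=|x|s,\qquad F(x)=|x|\,\varepsilon(\hat x)\,\frac{(1,j(s))}{|(1,j(s))|}.$$
Set $F=0$ elsewhere. Both maps are invariant and continuous where $\varepsilon(\hat x)>0$. Since $|F(x)|=|x|\varepsilon(\hat x)$, the map $F$ is continuous everywhere.

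If $F(x)\neq0$, its direction determines $j(s)$. From this we compute $s$, then $\varepsilon(\hat x)=\varepsilon(s)$, then $|x|$, and finally $c(x)$. ∎

### 1.4 Using the main theorem

**Corollary 1.6.** Given $x\notin\mathcal N$ and any $y\in V$, one can decide at polynomial cost whether $y\in Gx$, and if so find a group element taking $x$ to $y$.

*Proof.* Compare $F(x)$ and $F(y)$. If they agree, use the two group elements supplied by the theorem. ∎

Continuous canonical forms on all of $V$ need not exist [13]. The magnitude of $F$ lets us build continuous models from $c$ nevertheless.

**Corollary 1.7.** Let $V'$ be another orthogonal representation of polynomial size, and let $f:V\to V'$ be equivariant. Let $h:V\to V'$ be continuous, with $|h-f|\le\eta$ on an invariant set $\Omega$. For every $\tau>0$ there is a continuous equivariant map $h_\tau:V\to V'$ with $|h_\tau-f|\le\eta$ on $\Omega\cap\{|F|\ge\tau\}$. It costs one evaluation of $h$ and polynomially many further operations.

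*Proof.* Let $\Pi$ be the orthogonal projection onto the $H$-fixed vectors of $V'$. For $x=g\,c(x)$ put
$$h_\tau(x)=\min(1,|F(x)|/\tau)\;g\,\Pi h(c(x)),$$
and put $h_\tau=0$ on $\mathcal N$. This is independent of the choice of $g$, and it is equivariant. It is continuous at $\mathcal N$ because $|c(x)|=|x|$. The error bound follows from $\Pi f(c(x))=f(c(x))$. ∎

For any absolutely continuous data distribution, the probability that $|F|<\tau$ tends to zero with $\tau$.

## 2 Charts for all compact group actions

We prove Proposition 1.5 by induction on the dimension. In this section $G$ and $V$ are the current group and representation, $N=\dim V$, and $\Gamma$ is the image of $G$ in $O(V)$. Costs refer to the size of the original action.

A chart of $\mathbb S(E)$ gives a chart of $E$ through $v\mapsto(|v|,v/|v|)$. A trivial representation is its own chart. For a trivial line $E$, the set $\mathbb R\times\mathbb S(E)$ injects into $\mathbb R$ by $(t,\pm1)\mapsto\pm(t+\sqrt{1+t^2})$. Thus for every $E$ of smaller dimension, induction gives a chart of $E$, and for $E\neq0$ and $p\ge1$ a chart of $\mathbb R^p\times\mathbb S(E)$. We call the smaller representations used in a step its *children*.

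If $\Gamma$ is trivial and $N\ge2$, stereographic projection is a chart. From now on $\Gamma$ is nontrivial, and we apply the first applicable step.

### 2.1 Reducible actions and small orbits

**Step 1.** Suppose $V=V_1\oplus V_2$, where $V_1$ is a nontrivial representation and $V_2\neq0$. Cut along $|x_1|$ and map $x$ to $(x_1/|x_1|,x_2/|x_1|)\in\mathbb S(V_1)\times V_2$. Apply Lemma 1.4 with $M=0$. The children are $V_1$ and $V_2$.

Now assume $V$ is irreducible, and put $c_0=3(c_1+3)$.

**Step 2.** Suppose some nonscalar symmetric matrix $P$ has at most $N^{c_0}$ conjugates under $\Gamma$. Let $\phi(x)$ be the conjugate $P'$ that maximizes $\langle x,P'x\rangle$, and cut along the gap between the two largest values. Distinct quadratic forms agree on a negligible part of the sphere. We obtain a reduction to $(G_P,\mathbb S(V))$, with $j$ the inclusion. The stabilizer $G_P$ acts reducibly.

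### 2.2 Tensor products

If Step 2 does not apply, every normal subgroup of $\Gamma$ acts isotypically. Otherwise the projection onto an isotypic component would be nonscalar with at most $N$ conjugates.

The linear span of a normal subgroup is therefore a matrix algebra $\mathcal A=M_a(\mathbb F)$. We can identify $V$ isometrically with $\mathbb F^{a\times b}$, so that $\mathcal A$ acts on the left and its commutant acts on the right. The group $\Gamma$ normalizes both algebras.

**Step 3.** Suppose $a,b\ge2$ for some normal subgroup. Exchanging the two algebras if necessary, assume $a\le b$. The product $vu^*\in\mathcal A$ is a fixed multiple of the orthogonal projection of $v\otimes u\in\operatorname{End}_{\mathbb R}V$ onto $\mathcal A$. Hence it is $\Gamma$-equivariant.

Let $W$ consist of the traceless Hermitian elements of $\mathcal A$, and let $\mathrm{St}=\{u:uu^*=I\}$. Cut along the least eigenvalue of $xx^*$. Then
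$$x\longmapsto\big(xx^*-I/a,\ (xx^*)^{-1/2}x\big)$$
identifies the remaining part of the sphere with an open subset of $W\times\mathrm{St}$. A chart of $W$ reduces this to $(H,\mathbb R^p\times\mathrm{St})$. Here $p\ge1$, since no orbit is open in $W$.

The slice in $W$ contains a matrix with simple spectrum. The group $H$ commutes with its spectral projections $\Pi_1,\dots,\Pi_a$. Write $u_i=\Pi_iu$ for the rows of $u$, and let $\mathrm{St}_i$ be the $H$-set of orthonormal tuples $(u_1,\dots,u_i)$. Then
$$\mathbb R^p\times\mathrm{St}_{i+1}=(\mathbb R^p\times\mathrm{St}_i)\langle\beta\rangle,\qquad \beta(u)v=(vu_1^*,\dots,vu_i^*),$$
where $\beta(u)$ maps $\Pi_{i+1}V$ onto $\bigoplus_{l\le i}\Pi_{i+1}\mathcal A\,\Pi_l$. Apply Lemma 1.4 and induction for $i=0,\dots,a-1$.

The children are $W$, of dimension at most $3N/4$, and $a$ modules of dimension at most $N/a$.

If Step 3 does not apply, every normal subgroup is either irreducible or *scalar*, meaning that it spans a division algebra. Let $S=[\Gamma^0,\Gamma^0]$ be the semisimple part of the identity component. The appendix proves the following lemma.

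**Lemma 2.1.** If Steps 1 and 2 do not apply, then $\Gamma$ has a closed normal subgroup $A$ that centralizes $\Gamma^0$, spans $\mathbb R$ or $\mathbb C$, and satisfies
$$[\Gamma:SA]\le C\,|\operatorname{Out}(\operatorname{Lie}S)|$$
for an absolute constant $C$.

### 2.3 Bounded dimension

Fix a sufficiently large absolute constant $N_0$.

**Step 4.** Suppose $N\le N_0$. Then $[\Gamma:SA]$ is bounded. Let $\Theta$ be the group of unit elements in the span of $A$. Up to conjugacy there are finitely many pairs $(S,\Theta)$, and $\Gamma^0$ is $S$ or $S\Theta$. Let $M_0$ be sufficiently large in terms of $N_0$.

*(a) Suppose $\Gamma$ has at most $M_0$ components, or $S$ and $S\Theta$ have the same orbits.* Fix a unit vector $z$. Its orbit is a union of boundedly many sets $\gamma_i\Gamma^0z$. The convex function $\max_{y\in\Gamma z}\langle x,y\rangle$ is differentiable almost everywhere, so the maximizer is unique off a negligible subset of the sphere. Cut along the distance to that subset, taken to be $1$ if the subset is empty. The maximizer defines a continuous map $\phi$ to $\Gamma z=G/G_z$.

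A point $x$ of the slice is orthogonal to $(\operatorname{Lie}\Gamma)z$. Also $\langle x,z\rangle>0$, because the orbit spans $V$ and has mean zero. Hence
$$j(x)=x/\langle x,z\rangle-z$$
injects the slice into the orthogonal complement of $\mathbb Rz+(\operatorname{Lie}\Gamma)z$. This representation has the required dimension and is the only child.

Every element of $\Gamma^0$ is a bounded product of elements of finitely many fixed circle subgroups. The cutoff, and a choice of such a factorization for a maximizer, are defined by formulas of bounded size with real parameters. By quantifier elimination [3] they can be computed at bounded cost.

*(b) Otherwise,* $A$ is a large finite cyclic group and $\Theta$ is a circle. Invariant polynomials separate $S$-orbits, so some $S$-invariant is not $\Theta$-invariant. We can therefore choose a nonzero homogeneous complex-valued $S$-invariant $f$ with
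$$f(\zeta x)=\zeta^lf(x)\quad(\zeta\in\Theta),\qquad l\ne0.$$
Its degree and $l$ are bounded, since there are finitely many pairs $(S,\Theta)$.

The $\Gamma$-orbit of $\operatorname{Re}f$ is a disjoint union of boundedly many sets
$$\{x\mapsto\operatorname{Re}(\omega f(\gamma_i^{-1}x)):\omega^e=1\},\qquad e=|A|/\gcd(|A|,l).$$
In each set, bisection on the angle finds the two largest values in $O(\log|A|)$ operations. As in Step 2, we reduce to the stabilizer of $\operatorname{Re}f$. Representatives are assembled from stored powers $\alpha^{2^i}$ of a generator $\alpha$ of $A$.

The stabilizer contains $S$ and meets $A$ in at most $|l|$ elements. It therefore has at most $M_0$ components, so case (b) is not repeated for this $V$.

### 2.4 Large representations

Assume $N>N_0$. Two scalar normal subgroups generate a normal subgroup whose span has dimension at most $16$. That subgroup is reducible, and hence scalar. Thus $\Gamma$ has a largest scalar normal subgroup $Z$. Let $\mathbb D$ be the division algebra it spans.

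The group $S$ is not scalar. Otherwise it would be trivial or $Sp(1)$, and Lemma 2.1 would bound the dimension of the span of $\Gamma$, contradicting irreducibility. Since $S$ is a product of minimal connected normal subgroups of $\Gamma$, one of these is irreducible. Write it as $K=K_1\cdots K_m$, where $\Gamma$ permutes the simple factors transitively. Put $\mathfrak k=\operatorname{Lie}K$ and $d=\dim K$.

The centralizer of $K$ is scalar by Schur's lemma. Conversely, $[Z,K]$ is a connected normal subgroup contained in $Z\cap K$, so it is trivial. Thus $Z$ is the centralizer of $K$ in $\Gamma$, and $\dim\Gamma\le d+3$.

**Step 5.** Suppose $N>d^{40}$.

*A small system of quadratic forms.* Let $\mathcal U_i\subseteq\operatorname{End}V$ be spanned by products of at most $i$ elements of $\mathfrak k$. Transposition acts on $\mathcal U_i/\mathcal U_{i-1}$ as $(-1)^i$, and these quotients grow in dimension by a factor of at most $d$ at each stage. Hence the symmetric part of $\mathcal U_i$ grows by a factor of at most $1+d^2$ between consecutive even values of $i$. Its dimension starts at $1$. It eventually reaches at least $N/4$, because $K$ is irreducible.

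For a suitable $i$, the traceless symmetric part $W$ of $\mathcal U_i$ therefore has dimension $k$ with
$$2d(d+3)<k\le d^6.$$
The space $W$ is $\Gamma$-stable and commutes with $\mathbb D$. Define the equivariant map $\pi:V\to W$ by $\langle\pi(x),w\rangle=\langle x,wx\rangle$.

*The generic stabilizer on $W$ is $Z$.* Let $g\in\Gamma\setminus Z$. The trace of $sgs^{-1}g^{-1}$ is a nonconstant continuous function of $s\in K$. Elements of finite order have only countably many traces, so some such commutator has infinite order. The closed group it generates has a nonzero tangent vector $\xi\in\mathfrak k$.

The vector $\xi$ annihilates everything fixed by both $g$ and $sgs^{-1}$. Its rank on $W$ is therefore at most $2\operatorname{codim}W^g$. Some $d$ conjugates of $\xi$ span $\mathfrak k$, and $K$ fixes no nonzero element of $W$. Consequently
$$\operatorname{codim}W^g\ge k/(2d)>\dim\Gamma.$$
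The union of these fixed spaces is negligible, as claimed.

*A subspace on which the forms are scalar.* Put $\widehat W=W\oplus\mathbb RI$. Every nonzero $w\in\widehat W$ has rank at least $N/(k+1)$, because the images of some $k+1$ conjugates of $w$ span $V$.

Let $e=2k(k+1)$. Choose unit vectors $v_1,\dots,v_e$ successively, subject to two conditions:

- $v_i$ is orthogonal to $\mathbb D\widehat W\widehat Wv_l$ for all $l<i$;
- no nonzero element of $\widehat W$ annihilates $v_i$.

The first condition defines a subspace of codimension at most $4e(k+1)^2$. Since $N>d^{40}$, every nonzero $w\in\widehat W$ has rank greater than $k$ on this subspace. The $k$-dimensional family of kernels cannot cover it, so the choice is possible. The spaces $\mathbb D\widehat Wv_i$ are mutually orthogonal.

Tverberg's theorem [21] states that any $(k+1)(s-1)+1$ points in $\mathbb R^k$ can be split into $s$ parts whose convex hulls meet. Apply it to the points $\pi(v_i)$ with $s=2k$. We obtain disjoint index sets $I_1,\dots,I_{2k}$ and convex coefficients $\lambda_i$ such that $\sum_{i\in I_a}\lambda_i\pi(v_i)=y_0$ for all $a$. Put
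$$l_a=\sum_{i\in I_a}\sqrt{\lambda_i}\,v_i,\qquad L=\bigoplus_a\mathbb Dl_a.$$
Then $\pi(l)=|l|^2y_0$ for all $l\in L$. For $x=u+l$ with $u\in L^\perp$ and $l\in L$, we have
$$\pi(x)=\pi(u)+\beta(u)l+|l|^2y_0,\qquad\langle\beta(u)l,w\rangle=2\langle u,wl\rangle.\tag{1}$$

*The reduction.* The map $\beta(u):L\to W$ fails to be surjective exactly when $u\perp wL$ for some nonzero $w\in W$. The projections of the vectors $wl_a$ to $L^\perp$ are $(w-\langle y_0,w\rangle I)l_a$. These are $2k$ nonzero orthogonal vectors, so such $u$ form a set of codimension at least $k$.

For the other $u$, let $l'$ be the projection of $l$ to $\ker\beta(u)$, which has dimension at least $k$. Let $B$ be the cone of those $x$ for which $\beta(u)$ is not surjective or $l'=0$. Its codimension is at least $k>\dim\Gamma$.

On $\mathbb S(V)\setminus B$, the map
$$x\longmapsto(\pi(x),u,l'/|l'|)\in(W\times L^\perp)\langle\beta\rangle\tag{2}$$
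is injective and easy to invert. Indeed, $u$ determines $|l|$. Equation (1) then determines $l-l'$, and this determines $|l'|$. The target of (2) has dimension $N-1$. It follows that negligible subsets of $W$ have negligible preimages under $\pi$ in $\mathbb S(V)$.

Take a chart $(\varepsilon,\phi,j)$ of $W$ with target $(H,\mathbb R^p)$. By the stabilizer computation, $H$ acts on $V$ through $Z$, so it preserves $L$. Use the cutoff $\varepsilon\circ\pi$ and the coset map $\phi\circ\pi$ on $\mathbb S(V)$.

The resulting slice has codimension at most $\dim\Gamma$, so $B$ is negligible in it. Cut along $\det(\beta\beta^T)|l'|$, extended by zero on $B$. Then (2), followed by $j$ in the first coordinate, reduces the slice to $(\mathbb R^p\times L^\perp)\langle\beta\rangle$. Lemma 1.4 completes the step. The children have dimensions $k$, $N-\dim L$ and $\dim L-k$.

### 2.5 Classical groups

It remains to treat $N_0<N\le d^{40}$. An irreducible $K$-constituent of $V\otimes\mathbb C$ is a tensor product of nontrivial modules of the $m$ simple factors, so $m\le\log_2N$. For $N_0$ large, the factors therefore have type $SO(n)$, $SU(n)$ or $Sp(n)$, and $N\le n^{90}$. In particular $n$ is large. Nontrivial modules have dimension at least $n$, so $m\le90$. Let $\mathbb F^n$ be the standard module.

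Write the weights of a factor in the usual coordinates [15]. Their Weyl orbits have at most $n^{90}$ elements, so all but boundedly many entries of each weight are equal. For $SO(n)$ and $Sp(n)$, sign changes force the common entry to be zero. For $SU(n)$ we normalize it to be zero. In particular, the entries are integers.

Let $\lambda$ be the highest weight, and put $t=\sum_i|\lambda_i|$. If a weight has an entry of absolute value at least $2$, moving one unit from that entry to a zero entry gives another weight, by the root string property. Repeating this shows that $t$ is bounded. It also produces a weight with $t$ entries $\pm1$ and all other entries zero.

For large $n$, every automorphism of $\mathfrak k$ is induced by a permutation of the factors together with linear or conjugate-linear isometries of their standard modules. Hence $t$ is the same for all factors. By Weyl's construction [15], $V$ embeds in the real tensor space
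$$\mathcal T=\bigotimes_{i=1}^m(\mathbb F^n)^{\otimes t}.$$
From now on $K$ denotes the product of the $m$ classical groups, acting on both spaces. For $\gamma\in\Gamma$, let $\tilde\gamma$ be an isometry of $\mathcal T$ of the kind just described that induces the same automorphism of $\mathfrak k$ as $\gamma$. This gives well-defined actions of $\Gamma$ on $m$-tuples of $\mathbb F$-subspaces, and on the space $\mathcal H$ of $m$-tuples of Hermitian matrices.

**Step 6.** Suppose $mt\le2$. The possible highest weights give the following spaces $V$:

- $\mathbb F^n$, viewed as $n\times1$ matrices;
- traceless Hermitian matrices over $\mathbb F$, or skew-Hermitian matrices over $\mathbb R$ or $\mathbb H$, with action $gxg^*$;
- symmetric or skew-symmetric complex matrices, with action $gxg^T$;
- $\mathbb F^{n\times n}$ with action $gxh^*$, when $m=2$.

By the classical normal forms, the top singular value generically has multiplicity $\mu=2$ for real or complex skew-symmetric matrices, and $\mu=1$ otherwise. Cut along the gap between the $\mu$th and $(\mu+1)$st eigenvalues of $xx^*$. Let $\phi(x)$ be the top left singular subspace, together with the right one if $m=2$.

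The normalizer of $K$ in $O(V)$ is generated by $K$, the unit scalars commuting with it, and the applicable coordinate reflections, complex conjugation and conjugate transposition. Thus $\phi$ is $\Gamma$-equivariant. The group $K$ is transitive on its target, and Givens rotations give a representative.

Over the coordinate subspaces, the slice is an open subset of $\mathbb S(V')$. Here $V'$ consists of the block diagonal elements with blocks of sizes $\mu$ and $n-\mu$, or $V'=\mathbb Fe_1$ in the vector case. The space $V'$ is the only child. If it is a real line, its stabilizer acts nontrivially on it, so induction applies.

**Step 7.** Suppose $mt\ge3$.

*A quadratic covariant.* For $P=(P_1,\dots,P_m)\in\mathcal H$, let $\Lambda(P)$ be the sum, over all $mt$ slots of $\mathcal T$, of the action of the corresponding $P_i$ on that slot. Let $\iota_1,\dots,\iota_s$ be a basis of $\operatorname{Hom}_K(V,\mathcal T)$ that is orthonormal for $N^{-1}\operatorname{tr}(\iota^T\iota')$. Each $\iota_\alpha$ is an isometry by irreducibility. Define
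$$\widehat P=\frac1s\sum_\alpha\iota_\alpha^T\Lambda(P)\iota_\alpha,\qquad\langle Q(x),P\rangle=\langle x,\widehat Px\rangle.$$
This does not depend on the basis, and $\iota\mapsto\tilde\gamma\iota\gamma^{-1}$ takes orthonormal bases to orthonormal bases. Hence $Q=(Q_1,\dots,Q_m):V\to\mathcal H$ is $\Gamma$-equivariant.

*A rank bound.* Decompose $\mathcal T=\bigoplus_J\mathcal T_J$, where $J=(J_1,\dots,J_m)$ and $J_i$ is the set of coordinate indices occurring an odd number of times in factor $i$. Since $n>2t$, these summands carry distinct characters of the group of diagonal sign matrices in $K$. Thus $V=\bigoplus_JV_J$, and every $K$-map $V\to\mathcal T$ sends $V_J$ into $\mathcal T_J$.

The weight with $t$ entries $\pm1$ shows that $V_J\neq0$ for some $J$ with all $|J_i|=t$. By signed permutations, this holds for every such $J$.

Let $\mathcal P$ be the set of nonzero $P\in\mathcal H$ such that every $P_i$ is traceless of rank at most two. It has dimension $O(n)$. We claim that
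$$\operatorname{rank}\widehat P\ge\binom{n-2}{2}\qquad(P\in\mathcal P).\tag{3}$$
After conjugation by $K$, we have $P_i=a_i\operatorname{diag}(1,-1,0,\dots,0)$, with all $a_i\ge0$ and, say, $a_1>0$. Take $J$ with $1\in J_1$, and with $|J_i|=t$ and $2\notin J_i$ for all $i$. Then $\widehat P$ acts on $V_J$ as a positive scalar. There are $\binom{n-2}{t-1}\binom{n-1}{t}^{m-1}$ such $J$. Since $mt\ge3$, this proves (3).

*Generic simplicity.* Suppose some $Q_i(x)$ has a repeated eigenvalue on an open subset of $V$. Shrink the subset so that the multiplicities are constant. The eigenvalue $\eta$ and its spectral projection $\Pi$ are then smooth. Differentiating $Q_i\Pi=\eta\Pi$ gives $\Pi(dQ_i)\Pi=(d\eta)\Pi$.

Choose $P\in\mathcal P$ supported on a two-dimensional subspace of this eigenspace. Then $\langle dQ,P\rangle=0$, which says that $\widehat Px=0$. By (3), the vectors annihilated by some $\widehat P$ with $P\in\mathcal P$ have codimension at least $\binom{n-2}2-O(n)>0$. This is a contradiction.

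We can therefore cut along the product of the top eigenvalue gaps, and let $\phi(x)$ be the tuple of top eigenlines. Again $K$ is transitive on the target, and Givens rotations give a representative. Let $H$ be the stabilizer of $(\mathbb Fe_1,\dots,\mathbb Fe_1)$.

*The slice is bilinear.* Let $M\subseteq\mathcal P\cup\{0\}$ consist of the tuples $P_i=e_1f_i^*+f_ie_1^*$ with $f_i\perp \mathbb Fe_1$. It is an $H$-module, and $\dim M=\dim G/H=O(n)$. Points of the slice satisfy $\langle x,\widehat Px\rangle=0$ for all $P\in M$.

Let $\sigma$ act on $\mathcal T$ by negating $\mathbb Fe_1$ in every slot. It acts as a sign on each $\mathcal T_J$. So there is an involution $\sigma_V$ of $V$ with $\sigma\iota=\iota\sigma_V$ for every $K$-map $\iota$. For $\gamma$ in the image of $H$, the map $\tilde\gamma$ commutes with $\sigma$. Applying the last identity to $\tilde\gamma\iota\gamma^{-1}$ shows that $\gamma$ commutes with $\sigma_V$. Thus the eigenspaces $V_\pm$ of $\sigma_V$ are $H$-modules.

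For $P\in M$, the operator $\Lambda(P)$ anticommutes with $\sigma$, so $\widehat P$ interchanges $V_+$ and $V_-$. The slice equations become
$$\beta(x_+)x_-=0,\qquad\text{where }\langle\beta(x_+)v,P\rangle=\langle\widehat Px_+,v\rangle.$$
The map $\beta(x_+):V_-\to M$ fails to be surjective exactly when $\widehat Px_+=0$ for some nonzero $P\in M$. The rank of $\widehat P$ on $V_+$ is half its total rank. By (3), such $x_+$ have codimension at least
$$\tfrac12\tbinom{n-2}2-\dim M>\dim M.$$
This failure is therefore negligible both in $\mathbb S(V_+)$ and in the slice.

Cut along $\det(\beta\beta^T)$. The map $x\mapsto(x_+/|x_+|,x_-/|x_+|)$ injects the slice into $\mathbb S(V_+)[\beta]$, and both sets have dimension $N-1-\dim M$. Apply Lemma 1.4. The children are $V_+$ and a submodule of $V_-$.

### 2.6 The total cost

All subgroups and children are fixed in advance, independently of the input. At most three steps are applied to a representation before passing to its children: Step 4(b), Step 2, and one other step.

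The dimensions $N_i$ of the children satisfy $\sum_iN_i^3<N^3$. In Step 3 this follows from $(3/4)^3+a^{-2}<1$. In the other steps the dimensions are less than $N$ and sum to at most $N$. By induction, the whole construction has at most $3D^3$ steps.

Every child is a submodule of $V$ or $V\otimes V$, and the depth of the recursion is at most $D$. Every new subgroup is the stabilizer of a tensor of bounded order over the current $V$. In Steps 6 and 7, take this tensor to be the projection of $\operatorname{End}V$ onto the Lie algebra of the stabilizer in $K$. That Lie algebra determines the coordinate subspaces.

Hence all groups and representations in the recursion are described by polynomials of degree at most $R=r\,2^{O(D)}$. By the Milnor–Thom bound [3], each group has at most $(2R)^{\nu^2}$ components. In particular $\log|A|$ is polynomial in Step 4(b).

The steps produce elements of $\Gamma$, which must be lifted to the current group $G$. These elements are words of polynomial length in stored elements and circle elements $\exp(\theta\xi)$. Here $|\theta|\le2\pi$, and $\xi$ is a fixed matrix of bounded operator norm with $\exp(2\pi\xi)=I$. We lift the stored elements in advance. The appendix treats the others.

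**Lemma 2.2.** Each such $\xi$ has a lift $\tilde\xi\in\operatorname{Lie}G$ such that $\exp(\theta\tilde\xi)$ can be evaluated at polynomial cost in any orthogonal representation of polynomial size.

Thus every step, including evaluation of the words produced so far, has polynomial cost. The programs for $j$ and $j^{-1}$ call the corresponding program of each child once and never call $\phi$, so their costs add. The program for $(\varepsilon,\phi)$ calls that of each child once, and makes polynomially many calls to the maps $j$. The total cost is polynomial. This proves Proposition 1.5. ∎

## 3 Conclusion and future work

For compact groups, generic separation is always possible with continuous invariants, in polynomial time, and with the smallest possible number of features. The construction is not meant to be practical: its constants are large and we have not optimized the exponent.

Three questions remain open here. We have not bounded the time needed to find the program from a description of the group. We have not bounded the precision needed for a random input, which would require estimates on the size of the cutoffs. Finally, the proof uses compactness throughout, and it would be interesting to know which noncompact actions satisfy a similar theorem.

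## Appendix: Additional proofs

*Proof of Lemma 1.1.* Since $N\ge2$, we may disregard finitely many groups. For a large alternating group $A_n$ we have $N\ge n-1$ [20], and we take a $3$-cycle.

For a group of Lie type of rank $\ell$ over a field of order $u$, the Landazuri–Seitz bounds [19] give $N\ge u^{c\ell}$ for an absolute $c>0$. If $\ell$ is bounded, then $|T|=u^{O(1)}$ and any element works. Otherwise $T$ is classical, and a long root element $g$ satisfies $\operatorname{rank}(g-I)\le2$ on the natural module. There are $u^{O(\ell)}$ such matrices, and $|\operatorname{Out}T|=u^{O(\ell)}$. ∎

*Proof of Lemma 2.1.* Let $\Gamma_1$ be the centralizer of $\Gamma^0$ in $\Gamma$. Choose $A\le\Gamma_1$ maximal among the abelian normal subgroups of $\Gamma$ that contain the center of $\Gamma^0$. Then $A$ is closed and $\Gamma_1/A$ is finite. Since $A$ acts isotypically, it spans $\mathbb R$ or $\mathbb C$.

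The group $\Gamma/S\Gamma_1$ embeds in $\operatorname{Out}(\operatorname{Lie}S)\times\{\pm1\}$, where the sign is the action on the central torus. The centralizer $B$ of $A$ in $\Gamma_1$ has index at most two. It therefore suffices to bound $|B/A|$.

Assume $B\ne A$. Let $M/A$ be the product of the minimal normal subgroups $M_i/A$ of $\Gamma/A$ contained in $B/A$. By maximality of $A$, each $M_i$ has center $A$. In particular $N\ge2$. The centralizer of $M$ in $B$ is $A$, since otherwise it would contain some $M_i$, making that group abelian. Hence $B/A$ embeds in $\operatorname{Aut}M$. We will show that $|M|\le120$.

*First, $M$ is generated by the set $\Omega$ of its elements that have at most $N^{c_1+3}$ conjugates in $\Gamma$.* Let $g\in B$. At most $N$ elements $z\in A$ make $zg$ conjugate to $g$, since such a scalar sends a fixed eigenvalue of $g$ to another eigenvalue. Thus the class of $g$ is at most $N$ times as large as that of $gA$. In particular $A\subseteq\Omega$.

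Suppose $M_i/A$ is abelian. Every $g\in M_i\setminus A$ is conjugate in $M_i$ to $zg$ for some $1\ne z\in A$. Its trace over the field spanned by $A$ is therefore zero. Representatives of the cosets of $A$ are thus orthogonal matrices that are pairwise orthogonal for the trace inner product. So $|M_i/A|\le N^2$, and $M_i\subseteq\Omega$.

Otherwise $M_i/A=T_1\times\dots\times T_e$, with nonabelian simple factors permuted transitively by $\Gamma$. Their preimages commute with one another, since the commutator pairings $T_a\times T_b\to A$ are bimultiplicative and the factors are perfect. Each preimage is nonabelian, so adjoining them one by one strictly enlarges the algebra they span. Hence $e\le N^2$. By Lemma 1.1, some nonidentity element of $T_1$ has at most $N^{c_1+2}$ conjugates in $\Gamma/A$. These conjugates generate $M_i/A$, and their lifts lie in $\Omega$.

*Second, $M$ spans a division algebra.* Since Step 2 does not apply, every product of at most three elements of $\Omega$ has scalar symmetric part. Thus $\operatorname{span}\Omega=\mathbb RI\oplus\mathcal J$, where $\mathcal J$ consists of skew matrices with scalar squares. Choose a basis of $\mathcal J$ consisting of anticommuting elements $J_a$ with $J_a^2=-I$. For $a\ge3$, the product $J_1J_2J_a$ is symmetric and therefore scalar. Hence $\Omega$ generates $\mathbb R$, $\mathbb C$ or $\mathbb H$.

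Since $M$ is nonabelian, it spans $\mathbb H$, and its center $A$ lies in $\{\pm1\}$. So $M$ is a finite nonabelian subgroup of $Sp(1)$, and $A=\{\pm1\}$. The group $M/A$ is a noncyclic finite subgroup of $SO(3)$ that is a direct product of simple groups. It must be the Klein four-group or $A_5$. Thus $|M|\le120$. ∎

*Proof of Lemma 2.2.* Some lift of $\xi$ lies in the Lie algebra of a maximal torus $T$ of $G$. This torus is the identity component of $G\cap\mathbb T$, for a maximal torus $\mathbb T$ of $SO(\nu)$.

On $\mathbb T$, each defining polynomial of $G$ is a combination of characters with exponents at most $R$ in absolute value. By linear independence of characters, its coefficients sum to zero over each set of characters that agree on $G\cap\mathbb T$. It therefore vanishes wherever those same characters agree. So $G\cap\mathbb T$ is the common kernel of characters with exponents at most $2R$ in absolute value. The weights of $T$ on $V$ are also restrictions of such characters.

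The lifts of $\xi$ in $\operatorname{Lie}T$ are thus the solutions of a consistent integer linear system. It has at most $\nu$ unknowns, coefficients at most $2R$ in absolute value, and a bounded right-hand side. Cramer's rule gives a solution $\tilde\xi$ of norm at most $(R\nu)^{O(\nu)}$.

In a stored orthonormal basis of any representation of polynomial size, $\exp(\theta\tilde\xi)$ consists of plane rotations. Their angles are at most $2^L$ in absolute value, for a polynomial $L$. Divide each angle by $2^L$, evaluate its sine and cosine, and apply the doubling formulas $L$ times. ∎
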